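\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\down}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\fw}{\mathit{fw}}
\newcommand{\at}{\mathit{at}}
\newcommand{\Sfive}{\mathbf{S5}}

\title{The Laws of Knowledge in Email Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which principles of knowledge hold in Sietsma and Apt's model of
synchronous email exchanges, whatever it is that is being known. Call an
epistemic schema a \emph{law} if it becomes valid whenever its variables are
replaced by formulas about emails. For two agents the laws are those of the
product logic $\Sfive\times\Sfive$. For three or more agents the laws, in the
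language with common knowledge, form a $\Pi^0_1$-complete set and so have no
recursive axiomatization. This holds both with and without blind carbon
copies (BCC). We also show that for three or more agents the laws with BCC
and the laws without BCC are incomparable. Consequently no translation of the
atomic formulas allows either form of email to simulate the other.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Sietsma and Apt \cite{SA} gave a semantics for knowledge and common knowledge
after an exchange of emails with forwards and blind carbon copies. Their
results concern particular messages: what one learns from a given email, or
when a given email is common knowledge.

A means of communication can also constrain knowledge in ways that have
nothing to do with any particular message. The following situation
illustrates this.

\begin{example}\label{exa:story}
Three people, Ines, Jonas and Karim, communicate by email. Compare two
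scenarios.
\begin{itemize}
\item Jonas writes to Karim with a BCC to Ines.
\item Jonas writes to Karim and then forwards this email to Ines.
\end{itemize}
In both, Karim does not know whether Ines has the email. Can his ignorance,
of this or of anything else, be common knowledge among the three? And is
there a principle of knowledge, stated without naming any message, that holds
in one scenario and fails in the other?
\end{example}

Both questions are about \emph{schemata}, such as $K_ip\to p$, in which $p$
stands for an arbitrary formula of the language of \cite{SA}. We call a
schema a \emph{law} if all its instances are valid. The usual $\Sfive$
principles are laws. It is natural to ask what the other laws are, whether
they can be listed, and whether they depend on the availability of BCC.

\subsection{Contributions and plan of the paper}

Section~\ref{sec:prelim} recalls the model and defines the laws. In
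Section~\ref{sec:events} we represent states as sets of events in a forest.
In Section~\ref{sec:nf} we derive a normal form for formulas, and from it a
first law beyond $\Sfive$: if there are at least three agents, then a group
of two or more never has common knowledge that one of its members does not
know whether $p$.

The Main Theorem is stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. For two agents the laws are those of
$\Sfive\times\Sfive$. For three or more agents they form a $\Pi^0_1$-complete
set. This is already so for schemata that mention only two of the agents and
contain one common knowledge operator for this pair.

In Section~\ref{sec:bcc} we give, for three or more agents, two schemata in
one variable. The first is a law only without BCC and the second only with
BCC. It follows that BCC cannot be simulated even if the atomic formulas are
re-encoded in an arbitrary way.

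\subsection{Related work}

The closest work is \cite{SA}; we refer to its arXiv version. It shows that
a BCC cannot in general be replaced by ordinary messages, by means of a
formula about the copied message. That argument keeps the meaning of the
atomic formulas fixed, a restriction that we remove. Schemata are not
considered there, and we know of no earlier study of the laws of this model.

That a mode of communication can force axioms beyond $\Sfive$ was shown in
\cite{FHV} for certain message passing systems and in \cite{LMR} for
broadcast systems; see also \cite{KN} for communication chains. These papers
obtain complete axiomatizations, and the logic of \cite{LMR} is decidable.
Our setting differs from theirs in that the variables range over the formulas
of a fixed concrete language.

Schematic validity in this sense has been studied for other logics. For
public announcement logic with infinitely many agents it is decidable
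\cite{HHI}. For inquisitive logic it yields Medvedev's logic, which was
recently shown to be undecidable by reductions from periodic tiling
\cite{AK,Paw}. Our proof does not use these results. Its source is the idea,
due to \cite{GK,HR} in the context of distributed tasks, of encoding the
contractibility of a loop in a simplicial complex. What has to be added is a
way of forcing contractibility by a schema, which can neither name a state
nor say that a sequence of states returns to its starting point.

\section{Preliminaries}\label{sec:prelim}

\subsection{Emails and legal states}

The definitions in this subsection are those of \cite{SA}. The agents are
$1,\dots,n$, where $n\ge 2$ is fixed. Groups of agents are non-empty. We take
the set of \emph{notes} to be either finite and non-empty, or $\mathbb N$.

A \emph{message} has the form $s(i,l,G)$, in which agent $i$ sends the note
$l$ to the group $G$, or the form $f(i,l.m,G)$, in which $i$ forwards the
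message $m$ to $G$ and appends $l$. In both cases $i$ is the \emph{sender},
$l$ is the \emph{own note}, $G$ is the set of \emph{regular recipients} and
$\{i\}\cup G$ is the set of \emph{participants}. The sender may belong to
$G$. We write $P(m)$ for the set of participants of $m$. Our constructions
need just one note. We fix a note $l$, write $f(i,m,G)$ for $f(i,l.m,G)$, and
omit braces around singletons.

An \emph{email} $m_B$ consists of a message $m$ and a possibly empty set $B$
of \emph{BCC recipients}, disjoint from $P(m)$. The agents in $P(m)\cup B$
are \emph{involved} in it. A \emph{state} $(E,L)$ consists of a finite set
$E$ of emails, at most one for each message, and a sequence
$L=(L_1,\dots,L_n)$ of sets of initially held notes. It is \emph{legal} if
some strict partial ordering $\prec$ of $E$ satisfies the following
conditions.
\begin{description}
\item[L.1] Each email in which $i$ forwards $m$ is preceded by an email $m_C$
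in which $i$ is involved.
\item[L.2] Each email sent by $i$ whose own note is not in $L_i$ is preceded
by an email that has $i$ as a regular or BCC recipient and in which this note
occurs.
\end{description}

For legal states, $(E,L)\sim_i(E',L')$ means that $L_i=L'_i$, that $i$ is
involved in emails with the same messages in $E$ and in $E'$, and that the
emails sent by $i$ have the same BCC recipients in both. The relation
$\sim_A$ is the transitive closure of $\bigcup_{i\in A}\sim_i$.

\subsection{Formulas, schemata and laws}

The \emph{formulas} of \cite{SA} are given by
\[
\varphi::=m\mid i\blacktriangleleft m\mid\neg\varphi\mid
\varphi\wedge\varphi\mid C_A\varphi .
\]
In a legal state $s=(E,L)$, the formula $m$ holds if some $m_B$ is in $E$,
the formula $i\blacktriangleleft m$ holds if moreover $i$ is involved in this
email, and $C_A\varphi$ holds if $\varphi$ holds in all legal $s'$ with
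$s\sim_A s'$. We use the abbreviations
\[
K_i\varphi:=C_{\{i\}}\varphi,\qquad
\Box_A\varphi:=\bigwedge_{i\in A}K_i\varphi,\qquad
\Diamond_A\varphi:=\neg\Box_A\neg\varphi .
\]
So $\Diamond_i\varphi$ says that $i$ considers $\varphi$ possible.

We call this model the \emph{full system}. The \emph{plain system} is defined
in the same way, except that BCC is not available: all sets $B$ are empty,
also in the states that the agents consider possible. Unless stated
otherwise, our arguments apply to both systems.

A \emph{schema} is built from propositional variables by means of $\neg$,
$\wedge$ and the operators $C_A$. An \emph{instance} of it is obtained by
uniformly substituting formulas for the variables. A schema is a \emph{law}
of a system if all its instances hold in all legal states of that system.

\section{Events and configurations}\label{sec:events}

It is convenient to treat the delivery of each blind copy as a separate
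event. The result is a simple event structure, in the sense of \cite{NPW}.

An \emph{event} is a message $m$, or a pair $(m,j)$ with $j\notin P(m)$,
called a \emph{blind copy}. The \emph{author} of both is the sender of $m$.
We say which agents \emph{see} an event and which \emph{hold} it.
\begin{itemize}
\item A message is seen and held by its participants.
\item A blind copy $(m,j)$ is seen by its author and by $j$. It is held by
$j$ only.
\end{itemize}
The \emph{parent} of $(m,j)$ is $m$. The parent of a forward of $m$ by $i$ is
$m$ if $i\in P(m)$, and $(m,i)$ otherwise. The remaining messages have no
parent. So the events form a forest. We write $d\le e$, and say that $d$ is
\emph{below} $e$, if $d$ equals $e$ or is an ancestor of it. The downward and
upward closures of a set $U$ are written $\down U$ and $\up U$. In the plain
system we keep only the events with no blind copy below them.

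Two facts follow directly from the definitions.
\begin{description}
\item[F1] The author of an event sees it, and he holds, and hence sees, its
parent if there is one.
\item[F2] If $i$ holds $e$, where $e$ is $m$ or $(m,i)$, then
$\fw(i,e,G):=f(i,m,G)$ is a child of $e$, seen exactly by $\{i\}\cup G$.
Every child of a blind copy $(m,j)$ is a message sent by $j$.
\end{description}

Let $V_A$ be the set of events seen by all members of $A$. A
\emph{configuration} is a finite, downward closed set of events. For
configurations we put $x\sim_i y$ iff $x\cap V_i=y\cap V_i$, and we define
$\sim_A$ by transitive closure as before. The formula $m$ holds in $x$ iff
$m\in x$. The formula $i\blacktriangleleft m$ holds in $x$ iff either
$i\in P(m)$ and $m\in x$, or $(m,i)\in x$. The other clauses are unchanged.

With a legal state $s=(E,L)$ we associate the set
\[
\ev(s):=\{m\mid m_B\in E\}\cup\{(m,j)\mid m_B\in E,\ j\in B\}.
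\]

\begin{lemma}\label{lem:rep}
The function $\ev$ maps the legal states onto the configurations, and
$s\models\varphi$ iff $\ev(s)\models\varphi$.
\end{lemma}

\begin{proof}
By L.1 the set $\ev(s)$ is downward closed. Conversely, a configuration
determines a set $E$ of emails. If every $L_i$ contains all notes occurring
in $E$, then ordering the messages by length shows that $(E,L)$ is legal.

Atomic formulas have the same truth value in $s$ and $\ev(s)$. Also,
$s\sim_i s'$ holds iff $L_i=L'_i$ and $\ev(s)\sim_i\ev(s')$. So the lemma
follows by induction on $\varphi$ once we show that $\ev(s)\sim_i y$ implies
$y=\ev(s')$ for some legal $s'\sim_i s$.

Let $s=(E,L)$ and let $E'$ be the set of emails determined by $y$. Put
$L'_i:=L_i$, and for $j\ne i$ let $L'_j$ contain all notes occurring in $E'$.
Agent $i$ is involved in the same messages in $E$ and $E'$. Enumerate them as
$m_1,\dots,m_r$ along a linear extension of an ordering that shows $s$ to be
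legal. By L.1, $m_u<m_t$ implies $u<t$.

Now list the messages of $E'$ as follows. For $t=1,\dots,r$ append, in
increasing order, the messages of $\down m_t$ not listed yet. Then append the
remaining ones in order of length. This ordering satisfies L.1 and keeps
$m_1,\dots,m_r$ in their order. Hence L.2 for agent $i$ is inherited from
$s$. For the other agents L.2 is vacuous. So $s':=(E',L')$ is as required.
\end{proof}

From now on we work with configurations. The next lemma is a version for
events of \cite[Lemma~2]{SA}.

\begin{lemma}\label{lem:class}
We have $x\sim_A y$ iff $x\cap V_A=y\cap V_A$.
\end{lemma}

\begin{proof}
Each $\sim_i$ with $i\in A$ preserves the intersection with $V_A$. For the
converse it suffices to show that $x\sim_A\down(x\cap V_A)$. Remove the
events of $x\setminus\down(x\cap V_A)$ one at a time, each time a maximal
one. Each of them is unseen by some $i\in A$, so its removal is a
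$\sim_i$-step.
\end{proof}

Thus the $\sim_A$-class of $x$ has the least element $\down(x\cap V_A)$ and
is closed under finite unions. Further, if $x\subseteq y$ lie in one class,
then we can pass from $x$ to $y$ within this class by adding one event at a
time.

\begin{example}\label{exa:events}
Number Ines, Jonas and Karim by $1,2,3$ and let $m:=s(2,l,3)$. The scenarios
of Example~\ref{exa:story} are the configurations $\{m,(m,1)\}$ and
$\{m,f(2,m,1)\}$. Each consists of an event seen by $\{2,3\}$ and a child of
it seen by $\{1,2\}$. The difference is that Jonas holds the forward but does
not hold the blind copy.
\end{example}

\section{A normal form for formulas}\label{sec:nf}

Given a set $U$ of events, say that $x$ has the property $\exists U$ if
$x\cap U\ne\emptyset$.

\begin{lemma}\label{lem:nf}
\mbox{}
\begin{enumerate}[(i)]
\item Every formula is equivalent to a Boolean combination of finitely many
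properties of the form $\exists U$.
\item It is decidable whether a given formula holds in all configurations.
\end{enumerate}
\end{lemma}

We need $(ii)$ only for the upper bound in the Main Theorem.

\begin{proof}
$(i)$ An atomic formula is equivalent to some $\exists U$ with $|U|\le1$. The
operator $\neg C_A\neg$ distributes over disjunction, and
$\neg\exists U\wedge\neg\exists U'$ is equivalent to
$\neg\exists(U\cup U')$. So it suffices to deal with $\neg C_A\neg\beta$,
where
\[
\beta=\neg\exists U_0\wedge\exists U_1\wedge\dots\wedge\exists U_r .
\]
Put $W_k:=U_k\setminus\up U_0$ for $1\le k\le r$. We claim that some
$y\sim_A x$ satisfies $\beta$ iff
\begin{enumerate}[(a)]
\item $x\cap V_A\cap\up U_0=\emptyset$, and
\item for each $k$ there is $e_k\in W_k$ with $\down e_k\cap V_A\subseteq x$.
\end{enumerate}
Indeed, such a $y$ is disjoint from $\up U_0$ and agrees with $x$ on $V_A$.
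This gives (a), and any $e_k\in y\cap U_k$ gives (b). Conversely, given (a)
and (b), take $y:=\down(x\cap V_A)\cup\down e_1\cup\dots\cup\down e_r$ and
apply Lemma~\ref{lem:class}.

Condition (a) has the required form. The $k$th condition in (b) is always
true if $W_k\not\subseteq\up V_A$. Otherwise it is equivalent to
$\exists W_k^A$, where for $W\subseteq\up V_A$ we put
$W^A:=\{\max(\down e\cap V_A)\mid e\in W\}$. The maximum exists because
$\down e$ is a finite chain.

$(ii)$ Fix a formula and replace all notes not occurring in it by one symbol
$*$. Code an event $e$ by the word that lists the chain $\down e$. Here a
message is recorded as the triple of its sender, own note and regular
recipients, and a blind copy $(m,j)$ as $j$. The alphabet is finite. The
codes form a regular language, since being a code is a condition on the first
letter and on consecutive letters. The last two letters determine who sees
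the event. Moreover, if the code of $d$ is a prefix of a code $w$, then some
$e\ge d$ has the code $w$.

Call a set of events \emph{regular} if it is the preimage of a regular
language under the coding. The sets used for the atomic subformulas and the
sets $V_A$ are regular. The Boolean operations and $U\mapsto\up U$ preserve
regularity effectively. So does $W\mapsto W^A$: an event is in $W^A$ iff it
is in $V_A$ and its code can be extended to a code of a member of $W$ without
passing through another code of a member of $V_A$. Hence the construction in
$(i)$ can be carried out on finite automata. Finally, a conjunction $\beta$
as above is satisfiable iff every $W_k$ is non-empty, which is decidable.
\end{proof}

Each property $\exists U$ persists when events are added. So $(i)$ has the
following consequence.

\begin{corollary}\label{cor:changes}
For every finite list of formulas there is a number $M$ such that, along any
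increasing sequence of configurations, the list of their truth values changes
at most $M$ times.
\end{corollary}

We can now show that every class contains a configuration around which a
given formula is settled.

\begin{lemma}\label{lem:sat}
Let $n\ge3$ and $|A|\ge2$. For all $\varphi$, $d\ge1$ and $x$ there is
$y\supseteq x$ such that $y\sim_A x$ and
$y\models\Box_A^d\varphi\vee\Box_A^d\neg\varphi$.
\end{lemma}

\begin{proof}
Let $Z$ be the $\sim_A$-class of $x$. By Corollary~\ref{cor:changes} there is
$y_0\supseteq x$ in $Z$ such that $\varphi$ has the same truth value in all
members of $Z$ that contain $y_0$.

Choose an agent $r$, outside $A$ if $|A|=2$. Then no set $\{r,i\}$ contains
$A$. Above each $e\in y_0$ we build a chain of forwards, each forwarding the
previous one. First a holder of $e$ forwards it to $r$. Then come $d$ rounds,
in each of which $r$ forwards to the members of $A$, one at a time. Let $y$
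consist of $y_0$ and these chains. No event of the chains is in $V_A$, so
$y\in Z$.

Suppose that $z$ contains round $k$ of a chain and that $z'\sim_i z$ with
$i\in A$. Then $z'$ contains the forward to $i$ in round $k$, and hence
everything below that round. So each configuration reached from $y$ in $d$
such steps contains $y_0$. It also lies in $Z$, which proves the claim.
\end{proof}

Taking $d=1$ we get a negative answer to the first question of
Example~\ref{exa:story}.

\begin{theorem}\label{thm:ign}
Let $n\ge3$, $|A|\ge2$ and $i\in A$. Then
$\neg C_A(\neg K_ip\wedge\neg K_i\neg p)$ is a law of both systems.
\end{theorem}

This schema does not follow from the $\Sfive$ principles. It fails in a model
with two worlds that differ on $p$ and that no agent can tell apart.

\section{Laws of knowledge}\label{sec:main}

One might hope to find a few more laws like this one and arrive at a complete
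list. Our main result says that a complete list exists only for two agents.

A \emph{product frame} is a set $X_1\times X_2$ in which two points are
indistinguishable for agent $i$ iff they have the same $i$th coordinate. The
logic $\Sfive\times\Sfive$ consists of the schemata in $K_1$ and $K_2$ that
are true in all product frames under all valuations. It is known that finite
product frames suffice here, and that this logic is decidable and is
axiomatized by $\Sfive$ for both agents together with
$K_1K_2p\leftrightarrow K_2K_1p$; see \cite{Seg,GKWZ}.

\begin{theorem}[Main Theorem]
The following holds for the full system and for the plain system.
\begin{enumerate}[(i)]
\item Let $n=2$. A schema is a law iff it belongs to $\Sfive\times\Sfive$
after $C_{\{1,2\}}$ is replaced by $K_1K_2$.
\item Let $n\ge3$. The set of laws is $\Pi^0_1$-complete. For each group
$A\supseteq\{1,2\}$ this is already so for the laws of the form
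\[
C_A\psi\to\neg q,
\]
where $q$ is a variable and the only epistemic operators in $\psi$ are $K_1$
and $K_2$.
\end{enumerate}
\end{theorem}

By $(ii)$, for $n\ge3$ the laws are not recursively enumerable, although each
single instance of a schema can be checked. So every sound, recursively
axiomatized calculus of schemata misses some law.

For $A=\{1,2\}$ the schemata in $(ii)$ belong to the language of $(i)$. The
third agent is never mentioned in them. What matters is that agents 1 and 2
consider it possible that he has been forwarding emails to each of them
separately.

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Two agents}

\begin{proof}[Proof of part $(i)$]
Let $n=2$. Suppose that $d\le e$, where one agent sees $d$ and the other sees
$e$. By F1, an event seen by just one agent cannot have a parent seen by just
the other. So some event $d'$ with $d\le d'\le e$ is seen by both.

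Now let $x\sim_{\{1,2\}}y$ and put $z:=\down(x\cap V_1)\cup\down(y\cap V_2)$.
By the above, each event of $V_1$ in $\down(y\cap V_2)$ is below an event of
$y\cap V_{\{1,2\}}$, and so belongs to $x$. Hence $z\sim_1x$, and by symmetry
$z\sim_2y$. A configuration is determined by its intersections with $V_1$ and
$V_2$. So each $\sim_{\{1,2\}}$-class $Z$ is isomorphic to the product frame
$(Z/{\sim_1})\times(Z/{\sim_2})$. It follows that $C_{\{1,2\}}\varphi$ is
equivalent to $K_1K_2\varphi$ and that all members of $\Sfive\times\Sfive$
are laws.

Conversely, suppose that a schema fails under some valuation in a finite
product frame $\{0,\dots,N_1\}\times\{0,\dots,N_2\}$. Let $c^i_1:=s(i,l,i)$
and $c^i_{t+1}:=f(i,c^i_t,i)$, and let $a_i(x)$ be the number of the messages
$c^i_1,\dots,c^i_{N_i}$ that are in $x$. Let $Z$ be the class of the empty
configuration. The map $x\mapsto(a_1(x),a_2(x))$ sends $Z$ onto the product
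frame and preserves both relations.

No event of a configuration $x\in Z$ is seen by both agents, so $x\cap V_1$
is downward closed. Hence for each $a\le N_2$ the set
$y:=(x\cap V_1)\cup\{c^2_1,\dots,c^2_a\}$ is a configuration with $y\sim_1x$
and $a_2(y)=a$. The same holds with the agents interchanged. So the map is a
bounded morphism. The preimage of each set of points is defined in $Z$ by a
Boolean combination of the messages $c^i_t$. Substituting these formulas for
the variables gives an instance that fails in $Z$.
\end{proof}

\subsection{Three or more agents}

Let $n\ge3$ and fix $A\supseteq\{1,2\}$. In this subsection $\Box$ and
$\Diamond$ stand for $\Box_{\{1,2\}}$ and $\Diamond_{\{1,2\}}$. A \emph{step}
is a pair $(x,y)$ with $x\sim_1y$ or $x\sim_2y$, where $x=y$ is allowed. A
\emph{walk} is a sequence of consecutive steps.

We shall write a schema whose failure forces a walk that winds forever around
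a given loop in a simplicial complex. The following lemma excludes such a
walk when the loop has infinite order. When the loop is contractible, two
threads of forwards provide one.

\begin{lemma}\label{lem:finite}
Let $Z$ be a $\sim_{\{1,2\}}$-class and let $\gamma$ assign an element of a
group $\Gamma$ to each step in $Z$. Suppose that
\begin{description}
\item[H1] $\gamma(x,x)=1$, and the product of the values of $\gamma$ along
each closed walk of four steps is $1$,
\item[H2] $\gamma(x,y)$ depends only on the truth values in $x$ and in $y$ of
some fixed finite list of formulas.
\end{description}
Then the products of $\gamma$ along the finite walks in $Z$ form a finite
set.
\end{lemma}

\begin{proof}
The closed walk $x,y,x,x,x$ shows that $\gamma(y,x)=\gamma(x,y)^{-1}$. Let
$z$ be the least element of $Z$.

We first show that every closed walk $x_0,\dots,x_r=x_0$ has product $1$. For
$u\in Z$ the sequence $x_0\cup u,\dots,x_r\cup u$ is again a closed walk in
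$Z$. Let $g(u)$ be its product. Suppose that $u'\in Z$ results from $u$ by
adding one event. This event is not in $V_{\{1,2\}}$, so each
$(x_t\cup u,x_t\cup u')$ is a step. Let $a_t$ be its value. By H1,
\[
\gamma(x_t\cup u,\,x_{t+1}\cup u)
=a_t\,\gamma(x_t\cup u',\,x_{t+1}\cup u')\,a_{t+1}^{-1},
\]
and so $g(u)=a_0\,g(u')\,a_0^{-1}$. Now pass from $z$ to
$w:=x_0\cup\dots\cup x_r$ by adding one event at a time. We find that $g(z)$
is conjugate to $g(w)$. The former is the product along the given walk. The
latter is the product along a constant walk, which is $1$.

So the product along a walk from $x$ to $y$ equals $\pi(x)^{-1}\pi(y)$, where
$\pi(y)$ is the product along any walk from $z$ to $y$. Compute $\pi(y)$
along a walk that adds one event at a time. Let $M$ be given by
Corollary~\ref{cor:changes} for the formulas in H2. At most $M$ steps change
their truth values, and by H1 and H2 the other steps have value $1$. By H2,
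$\gamma$ takes finitely many values. Hence so does $\pi$.
\end{proof}

Let $\Delta$ be a finite connected simplicial complex with a base vertex
$v_*$. A \emph{loop} is a sequence $\omega=(v_0,\dots,v_k)$ of vertices with
$k\ge1$ and $v_0=v_k=v_*$, in which each $\{v_j,v_{j+1}\}$ is a simplex. We
recall the usual description of the fundamental group. A spanning tree
assigns an element $[u,v]\in\pi_1(\Delta,v_*)$ to each pair of vertices that
lie in a common simplex. We have $[u,u]=1$, and $[u,v][v,w]=[u,w]$ whenever
$\{u,v,w\}$ is a simplex. The homotopy class of $\omega$ is
$[\omega]=[v_0,v_1]\cdots[v_{k-1},v_k]$.

\begin{lemma}\label{lem:loops}
Let $X\subseteq\mathbb N$ be recursively enumerable. There are a finite
connected simplicial complex $\Delta$ and a computable sequence of loops
$\omega_c$ such that $[\omega_c]=1$ if $c\in X$, and $[\omega_c]$ has
infinite order if $c\notin X$.
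\end{lemma}

\begin{proof}
By the Novikov--Boone construction there are a finitely presented group
$\Gamma$ and a computable sequence of words $w_c$ such that $w_c=1$ in
$\Gamma$ iff $c\in X$ \cite[Chapter~12]{Rot}. Consider the free product of
$\Gamma$ with an infinite cyclic group $\langle t\rangle$. The element
$w_ctw_c^{-1}t^{-1}$ is trivial if $w_c=1$. Otherwise it has infinite order,
by the normal form theorem for free products. Every finitely presented group
is the fundamental group of a finite connected simplicial complex
\cite[Chapter~11]{Rot}. Take such a complex for the free product, fix a loop
for each generator, and let $\omega_c$ be the concatenation that spells
$w_ctw_c^{-1}t^{-1}$.
\end{proof}

Given a loop $\omega=(v_0,\dots,v_k)$, we use the following variables:
\begin{itemize}
\item $p_v$ for each vertex $v$ of $\Delta$,
\item $h_r$ for each $r\in\mathbb Z_9$, recording a \emph{height} modulo 9,
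\item $q_j$ for each \emph{phase} $j\in\{0,\dots,k+1\}$.
\end{itemize}
Phases are counted modulo $k+2$. Put $v_{k+1}:=v_*$. Let $\varepsilon_j:=1$
for $j\le k$ and $\varepsilon_{k+1}:=-1$. Let $\psi_\omega$ be the
conjunction of the following schemata.
\begin{description}
\item[P1] Exactly one $p_v$ and exactly one $h_r$ is true.
\item[P2] $\bigvee_{\sigma}\Box\Box\bigvee_{v\in\sigma}p_v$, where $\sigma$
ranges over the simplices of $\Delta$.
\item[P3] $\bigwedge_r\bigl(h_r\to\Box\bigvee_{|d|\le2}h_{r+d}\bigr)$.
\item[P4] $\bigwedge_j(q_j\to p_{v_j})$.
\item[P5] $\bigwedge_{j,r}\bigl(q_j\wedge h_r\to
\Diamond(q_{j+1}\vee(q_j\wedge h_{r+\varepsilon_j}))\bigr)$.
\end{description}
Finally, let $\Theta_\omega$ be the schema $C_A\psi_\omega\to\neg q_0$.

Condition P5 lets a walk wait at a vertex of the loop for as long as it
needs. This makes room for a contraction of $\omega$, whose size we cannot
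compute in advance. The heights prevent the walk from waiting forever.

\begin{lemma}\label{lem:law}
If $[\omega]$ has infinite order, then $\Theta_\omega$ is a law.
\end{lemma}

\begin{proof}
Suppose that an instance fails in $x_0$. We use the variables as names for
the formulas substituted for them. Then $x_0\models q_0$, and P1--P5 hold
throughout the $\sim_{\{1,2\}}$-class $Z$ of $x_0$.

By P1 each $x\in Z$ has a vertex $v(x)$ and a height $h(x)\in\mathbb Z_9$.
For a step $(x,y)$ in $Z$ let $\gamma(x,y):=[v(x),v(y)]$, and let
$\delta(x,y)$ be the integer in $\{-2,\dots,2\}$ congruent to $h(y)-h(x)$.
These are defined by P2 and P3.

Consider a closed walk of four steps. All its members are within two steps of
the first one, so by P2 their vertices lie in one simplex. Hence the product
of $\gamma$ is $1$. The sum of $\delta$ is divisible by 9 and has absolute
value at most 8, so it is $0$. The remaining conditions of
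Lemma~\ref{lem:finite} are immediate. So the lemma applies to $\gamma$, and
to $\delta$ with values in the additive group $\mathbb Z$.

By P5 there is an infinite walk $x_0,x_1,\dots$ with phases
$j_0=0,j_1,\dots$ such that $x_t\models q_{j_t}$ and, for each $t$, either
\begin{itemize}
\item $j_{t+1}=j_t+1$, or
\item $j_{t+1}=j_t$ and $\delta(x_t,x_{t+1})=\varepsilon_{j_t}$.
\end{itemize}
Two cases arise.

\emph{Case 1.} The phase is eventually constant. Then $\delta$ is eventually
a non-zero constant along the walk, so its sums are unbounded.

\emph{Case 2.} The phase advances infinitely often. By P4 we have
$v(x_t)=v_{j_t}$. So the products of $\gamma$ along the initial segments of
the walk include $[\omega]^r$ for all $r\ge1$, and these are distinct.

Both cases contradict Lemma~\ref{lem:finite}.
\end{proof}

\begin{lemma}\label{lem:nolaw}
If $[\omega]=1$, then $\Theta_\omega$ is not a law.
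\end{lemma}

\begin{proof}
We find an instance of $\psi_\omega$ that holds in all configurations and for
which $q_0$ holds in the empty one.

\emph{A labelled grid.} Since $[\omega]=1$, there is a continuous map $H$
from $[0,1]^2$ to the geometric realization of $\Delta$ with the following
boundary values. On the bottom side $H(j/k,0)=v_j$, with linear interpolation
in between. On the other three sides $H$ is constantly $v_*$. Let $H_v$ be
the barycentric coordinate of $H$ at the vertex $v$, and let $D$ be the
number of vertices. By uniform continuity there is an odd multiple $N$ of $k$
(that is, $N/k$ is odd) such that each $H_v$ changes by less than $1/D$ when
both arguments change by at most $2/N$.

For $(a,b)\in\{0,\dots,N\}^2$ let $\lambda(a,b)$ be a vertex $v$ for which
$H_v(a/N,b/N)$ is largest, and hence at least $1/D$. If $|a-a'|\le2$ and
$|b-b'|\le2$, then $H_{\lambda(a',b')}(a/N,b/N)>0$. The vertices with a
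positive coordinate at a given point form a simplex. So for each $(a,b)$
\begin{equation}\label{eq:simplex}
\{\lambda(a',b')\mid |a-a'|\le2,\ |b-b'|\le2\}\text{ is a simplex.}
\end{equation}

Let $z_0,\dots,z_{4N}$ list the boundary points of the grid in order, going
from $(0,0)$ through $(N,0)$, $(N,N)$ and $(0,N)$ back to $(0,0)$. Define
\[
j_t:=\begin{cases}
\text{the integer nearest to }tk/N&\text{if }0\le t\le N,\\
k&\text{if }N<t<2N,\\
k+1&\text{if }2N\le t<4N,\\
0&\text{if }t=4N.
\end{cases}
\]
There are no ties in the first case because $N/k$ is odd. We have
$\lambda(z_t)=v_{j_t}$ for all $t$. Moreover, for each $t<4N$, either
$j_{t+1}=j_t+1$ modulo $k+2$, or $j_{t+1}=j_t$ and the sum of the coordinates
changes by $\varepsilon_{j_t}$ from $z_t$ to $z_{t+1}$.

\emph{Two threads.} Let $m_1:=s(3,l,1)$ and $m'_1:=s(1,l,3)$. Agent 3
forwards both messages alternately to 2 and to 1. That is,
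\[
m_{t+1}:=f(3,m_t,i),\qquad m'_{t+1}:=f(3,m'_t,i),
\]
where $i=2$ for odd $t$ and $i=1$ for even $t$. These are events of both
systems. The \emph{position} of a configuration $x$ is the pair $(a,b)$,
where $x$ contains $a$ of the messages $m_1,\dots,m_N$ and $b$ of the
messages $m'_1,\dots,m'_N$. Having position $z$ is expressed by a Boolean
combination $\at(z)$ of these messages.

Of two consecutive messages of a thread, one is seen by agent 1 and the other
by agent 2. So every step changes each coordinate of the position by at most
one.

\emph{The substitution.} For $p_v$ substitute the disjunction of all
$\at(a,b)$ with $\lambda(a,b)=v$. For $h_r$ substitute the disjunction of all
$\at(a,b)$ with $a+b\equiv r\pmod 9$. An empty disjunction is read as a
contradiction. Then P1 and P3 hold everywhere, and so does P2 by
\eqref{eq:simplex}. Next, define
\[
\chi_{4N}:=\at(0,0),\qquad
\chi_t:=\at(z_t)\wedge\Diamond\chi_{t+1}\quad(t<4N),
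\]
and for $q_j$ substitute the disjunction of all $\chi_t$ with $t<4N$ and
$j_t=j$. Then P4 holds everywhere.

We claim that $\chi_{4N}$ implies $\chi_0$. Let $x$ have position $(0,0)$.
For $z_t=(a,b)$ put
\[
x_t:=x\cup\{m_1,\dots,m_a\}\cup\{m'_1,\dots,m'_b\}.
\]
This is a configuration with position $z_t$. Further, $x_t$ and $x_{t+1}$
differ in one event, which is unseen by agent 1 or by agent 2. So
$x_t\models\chi_t$ by downward induction on $t$. As $x_0=x$, the claim
follows. In particular the empty configuration satisfies $q_0$.

To check P5, let $x\models\chi_t$ with $t<4N$. Some step leads from $x$ to a
configuration $y\models\chi_{t+1}$. Then $y\models q_{j_{t+1}}$, where for
$t+1=4N$ we use the claim. The positions of $x$ and $y$ are $z_t$ and
$z_{t+1}$. So either the phase advances, or it stays the same and the height
changes by $\varepsilon_{j_t}$, as required.
\end{proof}

\begin{proof}[Proof of part $(ii)$]
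A schema fails to be a law iff one of its instances is not valid. By
Lemma~\ref{lem:nf}$(ii)$ this condition is recursively enumerable, so the set
of laws is in $\Pi^0_1$.

Apply Lemma~\ref{lem:loops} to a $\Sigma^0_1$-complete set $X$. The schema
$\Theta_{\omega_c}$ is computable from $c$ and has the stated form. By
Lemmas~\ref{lem:law} and~\ref{lem:nolaw} it is a law iff $c\notin X$.
\end{proof}

\section{Analysis of BCC}\label{sec:bcc}

By the Main Theorem, BCC has no influence on the laws when $n=2$. In this
section we assume that $n\ge3$, and show that BCC then destroys one law and
creates another.

The first schema says that agent 1 considers it possible that the knowledge
of agents 2 and 3 is confluent:
\begin{equation}\tag{Con}
\Diamond_1(\Diamond_2K_3p\to K_3\Diamond_2p).
\end{equation}
Call a blind copy $(m,j)\in x$ \emph{undisclosed} in $x$ if all events of $x$
strictly above it are seen by $j$ only. This is the case, for instance, when
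$j$ has not forwarded $m$.

\begin{theorem}\label{thm:con}
Let $n\ge3$. In either system, all instances of \textup{(Con)} hold in $x$
iff $x$ contains no undisclosed blind copy $(m,1)$ with author 2 or 3. In
particular, \textup{(Con)} is a law of the plain system and not of the full
system.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ We claim that every $e\in x\cap(V_2\cup V_3)$ is below some
$e'\in x$ that has a holder other than 1. If $e$ is a message, or a blind
copy for an agent other than 1, take $e':=e$. Otherwise $e=(m,1)$ has author
2 or 3. By assumption there is a minimal $e'>e$ in $x$ that is seen by an
agent other than 1. If $e'$ is a message, this agent holds it. If
$e'=(m',j)$, then $m'>e$, so $P(m')=\{1\}$ by minimality. Then $j\ne1$, and
$j$ holds $e'$. This proves the claim.

For each such $e$ add to $x$ the message $\fw(i,e',\{2,3\})$, where $i\ne1$
holds $e'$. We obtain a configuration $y\sim_1x$ in which every event seen by
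2 or 3 is below an event seen by both.

Let $u\sim_2y$ and $v\sim_3y$. Both $u$ and $v$ contain $y\cap V_{\{2,3\}}$,
and hence contain $y\cap(V_2\cup V_3)$. So $u\cap V_2\subseteq v$ and
$v\cap V_3\subseteq u$, which gives
\[
u\sim_3u\cup v\sim_2v .
\]
Thus $u\models K_3\varphi$ implies $v\models\Diamond_2\varphi$. Hence
$y\models\Diamond_2K_3\varphi\to K_3\Diamond_2\varphi$ for every $\varphi$.

$(\Rightarrow)$ The instance of (Con) for $\varphi$ fails in $x$ iff every
$y\sim_1x$ satisfies
\[
\Diamond_2K_3\varphi\wedge\Diamond_3K_2\neg\varphi .
\]
This condition is unchanged if we interchange 2 with 3 and $\varphi$ with
$\neg\varphi$. So we may assume that $x$ contains an undisclosed $e=(m,1)$
with author 2. Let $\varphi$ be $1\blacktriangleleft m$, which says that $e$
is present.

Take $y\sim_1x$. Then $e\in y$, and $e$ is undisclosed in $y$. For otherwise
take a minimal $e'>e$ in $y$ seen by an agent other than 1. Its parent is $e$
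or is seen by 1 only. By F2 or F1, respectively, the author of $e'$ is 1. So
$e'\in y\cap V_1\subseteq x$, a contradiction.

Now $y\cup\{\fw(1,e,3)\}$ is $\sim_2$-related to $y$ and satisfies
$K_3\varphi$. Further, $y\setminus\up e$ is $\sim_3$-related to $y$. It
satisfies $K_2\neg\varphi$ because 2 sees $e$.
\end{proof}

\begin{example}
We can now answer the second question of Example~\ref{exa:story}, using the
configurations of Example~\ref{exa:events}. When Jonas forwards his email to
Ines, all instances of (Con) hold. When he sends her a BCC, the instance with
$1\blacktriangleleft m$ for $p$ fails.
\end{example}

The second schema is based on the observation of \cite[Section~7]{SA} that a
BCC recipient can know something while being sure that another agent is
unaware of this. It is
\begin{equation}\tag{Sec}
C_{\{1,2,3\}}(\alpha_1\wedge\alpha_2\wedge\alpha_3)\to K_3p,
\end{equation}
where
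\begin{align*}
\alpha_1&:=p\to K_1p\wedge K_2p,\\
\alpha_2&:=\Diamond_3\Diamond_2K_3p,\\
\alpha_3&:=K_3p\to\Diamond_3(K_1K_3p\wedge K_2K_3p).
\end{align*}
Here $\alpha_1$ says that $p$ is shared by agents 1 and 2, $\alpha_2$ that it
might reach agent 3, and $\alpha_3$ that agent 3 cannot know it and be sure
that he does so in secret. Informally, (Sec) states that whatever can be
leaked to agent 3 can also be leaked to him secretly.

\begin{theorem}\label{thm:sec}
Let $n\ge3$. The schema \textup{(Sec)} is a law of the full system. In each
configuration of the plain system one of its instances fails.
\end{theorem}

\begin{proof}
\emph{The full system.} Suppose that the instance for $\varphi$ fails in $x$.
Then $x\not\models K_3\varphi$, and $\alpha_1,\alpha_2,\alpha_3$ hold
throughout the $\sim_{\{1,2,3\}}$-class $Z$ of $x$. Apply Lemma~\ref{lem:sat}
to $K_3\varphi$ with $A=\{1,2,3\}$ and $d=2$. Since $\alpha_2$ excludes the
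second disjunct, some $y\supseteq x$ in $Z$ satisfies $K_3\varphi$. Passing
from $x$ to $y$ one event at a time, we find $z$ and $z\cup\{e\}$ in $Z$ with
\[
z\not\models K_3\varphi,\qquad z\cup\{e\}\models K_3\varphi .
\]
So agent 3 sees $e$. As $e\notin V_{\{1,2,3\}}$, some $j\in\{1,2\}$ does not
see $e$. Let $i$ be the author of $e$. Then $i\ne j$. Two cases arise.

\emph{Case 1.} $i=3$. Let $u\sim_3z$. By F1 the parent of $e$, if any, is in
$u$. So $u\cup\{e\}$ is a configuration. It is $\sim_3$-related to
$z\cup\{e\}$ and so satisfies $\varphi$. Since $u\sim_ju\cup\{e\}$, we get
$u\models\varphi$ by $\alpha_1$. Hence $z\models K_3\varphi$, a
contradiction.

\emph{Case 2.} $i\ne3$. We replace $e$ by a blind copy of an email that $i$
sends to himself. Let $c_1:=\fw(i,d,i)$ if $e$ has a parent $d$, and
$c_1:=s(i,l,i)$ otherwise. Let $c_{t+1}:=f(i,c_t,i)$. Choose $t$ with
$c_t\notin z$, and put $b:=(c_t,3)$ and $z':=z\cup\down b$. The added events
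other than $b$ are seen by $i$ only, and $b$ is seen by $i$ and 3. So
$z'\sim_jz$ and $z'\in Z$.

Let $u\sim_3z'$, so that $u\cap V_3=(z\cap V_3)\cup\{b\}$. The children of
$b$ are sent by 3 and are not in $z$, so they are not in $u$. Hence
$u^-:=u\setminus\{b\}$ is a configuration. It contains $c_t$, and therefore
the parent of $e$, if any. So $u^+:=u^-\cup\{e\}$ is a configuration too. We
have
\[
u^-\sim_3z,\qquad u^+\sim_3z\cup\{e\},\qquad u^-\sim_ju\sim_ju^+ .
\]
Thus $u^+\models\varphi$, and so $u\models\varphi$ by $\alpha_1$. Also
$u^-\not\models K_3\varphi$, and so $u\not\models K_jK_3\varphi$. As $u$ was
arbitrary, $z'\models K_3\varphi\wedge K_3\neg K_jK_3\varphi$. This
contradicts $\alpha_3$.

\emph{The plain system.} Given $x$, choose a message $m\notin x$ from the
sequence $s(1,l,2),\ f(1,s(1,l,2),2),\dots$ of iterated forwards from 1 to 2.
Substitute $m$ for $p$. Then $x\not\models K_3m$. We show that
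$\alpha_1,\alpha_2,\alpha_3$ hold in every configuration $u$.

The formula $\alpha_1$ holds because 1 and 2 see $m$. For $\alpha_2$, note
that
\[
u\sim_3u\cup\down m\sim_2u\cup\down f(1,m,3),
\]
and that the last configuration satisfies $K_3m$.

For $\alpha_3$, let $u\models K_3m$. Then $m\in\down(u\cap V_3)$, so there is
a minimal $m'>m$ in $u$ that is seen by 3. In the plain system $m'$ is a
message. Its parent is not seen by 3, so by F1 its sender $i$ is not 3. Hence
$u':=u\cup\{f(i,m',\{1,2\})\}$ satisfies $u'\sim_3u$. Every configuration
that is $\sim_1$- or $\sim_2$-related to $u'$ contains $m'$ and so satisfies
$K_3m$. Thus $u'\models K_1K_3m\wedge K_2K_3m$.
\end{proof}

Since these schemata name no messages, they rule out simulations of a very
general kind. A \emph{translation} $\tau$ maps the atomic formulas to
arbitrary formulas, and commutes with $\neg$, $\wedge$ and all $C_A$. Say
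that a legal state $s'$ \emph{simulates} a legal state $s$ if there is a
translation $\tau$, which may depend on $s$ and $s'$, such that for all
$\varphi$ we have $s\models\varphi$ iff $s'\models\tau(\varphi)$. Each state
is evaluated here in its own system.

\begin{corollary}\label{cor:sim}
Let $n\ge3$.
\begin{enumerate}[(i)]
\item Within the full system, a state with an undisclosed blind copy is not
simulated by any state without BCC recipients.
\item No state of either system simulates a state of the other system.
\end{enumerate}
\end{corollary}

\begin{proof}
A translation maps the instances of a schema to instances of the same schema.
So if $s'$ simulates $s$ and all instances of a schema hold in $s'$, then
they all hold in $s$.

$(i)$ Rename the agents so that the blind copy has recipient 1 and author 2,
and apply Theorem~\ref{thm:con} to both states.

$(ii)$ By Theorem~\ref{thm:sec} no state of the full system simulates a state
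of the plain one. For the other direction, prefix (Con) with $K_3$. The
result is a law of the plain system. Given a configuration $x$ of the full
system, choose a message $c\notin x$ such that all events of $\down c$ are
seen by 2 only. Then $x\cup\down(c,1)$ is $\sim_3$-related to $x$, and
$(c,1)$ is undisclosed in it. So by Theorem~\ref{thm:con} an instance of the
prefixed schema fails in $x$.
\end{proof}

The theorem in \cite[Section~7]{SA} assumes that the copied message is
forwarded neither by nor to its BCC recipient. Part $(i)$ does not need the
second assumption. In particular, the simulation suggested there for
$\{m_{\{3\}},f(2,m,3)_\emptyset\}$, where $m=s(1,l,2)$, is not faithful for
all formulas. It replaces $3\blacktriangleleft m$ by $f(1,m,3)$, and this
does not preserve the truth of $K_3\neg K_2(3\blacktriangleleft m)$.

\section{Conclusions and future work}

We studied the principles of knowledge that hold in email exchanges for all
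formulas at once. With two agents one commutation axiom, added to $\Sfive$,
yields all of them. With a third agent no recursive set of axioms does, and
the principles depend on whether BCC is available. Several questions remain
open.

\begin{itemize}
\item Our reduction uses one common knowledge operator. We do not know
whether, for $n\ge3$, the laws that use only the operators $K_i$ are
decidable. Theorem~\ref{thm:con} shows that in the plain system they go
beyond $\Sfive$.
\item The schema (Sec) also uses common knowledge. Is there a schema without
it that is a law of the full system and not of the plain one?
\item Corollary~\ref{cor:changes} relies on the variables being replaced by
formulas. If they range over arbitrary sets of states, our proof of
Lemma~\ref{lem:law} no longer applies, and we leave the resulting logic open.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AK}
R.~N. Almeida and S.~B. Knudstorp.
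\newblock Medvedev logic is undecidable.
\newblock arXiv:2609.13359, 2026.

\bibitem{FHV}
R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi.
\newblock What can machines know? On the properties of knowledge in
distributed systems.
\newblock {\em Journal of the ACM}, 39(2):328--376, 1992.

\bibitem{GKWZ}
D.~M. Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
\newblock {\em Many-Dimensional Modal Logics: Theory and Applications}.
\newblock Elsevier, 2003.

\bibitem{GK}
E.~Gafni and E.~Koutsoupias.
\newblock Three-processor tasks are undecidable.
\newblock {\em SIAM Journal on Computing}, 28(3):970--983, 1999.

\bibitem{HR}
M.~Herlihy and S.~Rajsbaum.
\newblock The decidability of distributed decision tasks.
\newblock In {\em Proceedings of STOC 1997}, pages 589--598, 1997.

\bibitem{HHI}
W.~H. Holliday, T.~Hoshi, and T.~F. Icard.
\newblock Information dynamics and uniform substitution.
\newblock {\em Synthese}, 190 (Supplement 1):31--55, 2013.

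\bibitem{KN}
J.~Kane and P.~Naumov.
\newblock Epistemic logic for communication chains.
\newblock In {\em Proceedings of TARK 2013}. arXiv:1310.6424.

\bibitem{LMR}
A.~Lomuscio, R.~van~der Meyden, and M.~Ryan.
\newblock Knowledge in multiagent systems: initial configurations and
broadcast.
\newblock {\em ACM Transactions on Computational Logic}, 1(2):247--284, 2000.

\bibitem{NPW}
M.~Nielsen, G.~Plotkin, and G.~Winskel.
\newblock Petri nets, event structures and domains, part~I.
\newblock {\em Theoretical Computer Science}, 13:85--108, 1981.

\bibitem{Paw}
P.~Pawlowski.
\newblock Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who
would have guessed?
\newblock arXiv:2609.11576, 2026.

\bibitem{Rot}
J.~J. Rotman.
\newblock {\em An Introduction to the Theory of Groups}.
\newblock Springer, fourth edition, 1995.

\bibitem{Seg}
K.~Segerberg.
\newblock Two-dimensional modal logic.
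\newblock {\em Journal of Philosophical Logic}, 2:77--96, 1973.

\bibitem{SA}
F.~Sietsma and K.~R. Apt.
\newblock Common knowledge in email exchanges.
\newblock {\em ACM Transactions on Computational Logic}, 14(3), article 23,
2013. arXiv:1109.3322.

\end{thebibliography}

\end{document}
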